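# Approximating Peak Load under Arbitrary Time Lags, and Directed Bandwidth

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximation algorithms, scheduling, time lags, ordering problems, directed bandwidth, spreading metrics.

## Abstract

We consider nonpreemptive jobs whose start times are tied together by arbitrary minimum and maximum time lags. The goal is to obey every lag while minimizing the peak load on a set of resources. We give a randomized polynomial time $O(\log^2 T\,\log(qT))$ approximation algorithm, where $T$ is the sum of the integer processing times and $q$ is the number of resources. All lags are met exactly, and the ratio does not depend on their magnitudes. As a consequence we obtain an $O(\log^3 n)$ approximation algorithm for the directed bandwidth of an $n$-node acyclic graph. To our knowledge, no polylogarithmic ratio was known for either problem, even for unit processing times.

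Our technique treats the slacks of a fractional schedule as a spreading metric. Any function that is 1-Lipschitz in this metric can be added to the schedule without violating a lag. We construct a random function of this kind that levels the load.

For $n$ unit jobs with unit demands on one resource, our ratio is $O(\log^3 n)$. We show that this case cannot be approximated within $\log^{2-\varepsilon} n$ in polynomial time, for any fixed $\varepsilon>0$, unless NP has randomized quasi-polynomial time algorithms.

## 1 Introduction

We give approximation algorithms for scheduling and ordering problems in which pairs of jobs must be placed neither too close together nor too far apart. All of them reduce to the *minimum peak load* problem, so we begin with it.

Let $G$ be a directed graph whose nodes are jobs. Each job has an integer processing time and a demand for each of $q$ resources. An arc $(u,v)$ with integer lag $\ell$ requires $v$ to start at least $\ell$ time units after $u$ starts. Lags may be negative, so they can express maximum delays and deadlines as well as precedence. We seek start times that (i) satisfy every lag, and (ii) minimize the *load*, the largest total demand on any resource at any moment.

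We present a randomized polynomial time $O(\log^2T\,\log(qT))$ approximation algorithm for this problem, where $T$ is the total processing time. There is no restriction on $G$ or on the lags. The algorithm can also respect a budget on the weighted sum of the slacks of the arcs (Theorem 4.4). Weighted completion time and storage-time product are costs of this form. Thus, if some schedule satisfies the lags, the budget and given resource capacities, we find one that satisfies the lags and the budget and exceeds the capacities by at most the factor above.

Two special cases are of independent interest. We obtain an $O(\log^3T)$ approximation for minimizing the number of identical machines under precedence constraints, release times, deadlines and any further lags. We also obtain an $O(\log^3 n)$ approximation for *directed bandwidth*, the problem of finding a topological ordering whose longest arc is as short as possible.

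The exponent 3 cannot be brought below 2 for the general problem. For $n$ unit jobs with unit demands on one resource, a ratio of $\log^{2-\varepsilon}n$ would imply $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$ (Theorem 5.2). This holds even under the promise that one machine suffices.

Our running time is polynomial when all numbers are written in binary. The ratio is polylogarithmic in the number $n$ of jobs when $T$ and $q$ are at most quasi-polynomial in $n$. We do not obtain a ratio polylogarithmic in $n$ for exponentially large processing times.

### 1.1 Previous Work

Even, Naor, Rao, and Schieber [8] developed the spreading metric approach to ordering problems. Rao and Richa [26] used it to obtain logarithmic ratios for minimum linear arrangement, minimum containing interval graph, and minimum storage-time product. Semidefinite programming later gave $O(\sqrt{\log n}\log\log n)$ ratios [5, 10]. The storage-time product bounds a weighted *sum* of waiting times in a topological ordering. These algorithms give no guarantee for an individual arc, which is what a maximum lag requires.

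For undirected graphs, bounding every edge is the bandwidth problem. Feige [9] gave the first polylogarithmic approximation, using volume respecting embeddings and random projection. Dunagan and Vempala [7] and Lee [20] reduced the ratio to $O(\log^3 n\,(\log\log n)^{1/4})$. A random projection does not respect the directions of arcs. Directed bandwidth is NP-complete [11], [12, problem GT41]. The approximation algorithms for it that we know of either require dense graphs [18] or take exponential time [16].

Minimizing resource requirements under a deadline was studied by Möhring [22]. Bartusch, Möhring, and Radermacher [3] studied resource constraints with general time lags, for which deciding feasibility is already NP-complete. There is a large literature on exact and heuristic methods [23, 28].

Approximation guarantees are known when the lags have a simple structure. For independent jobs with release times and deadlines, Chuzhoy, Guha, Khanna, and Naor [6] approximate the number of machines within $O(\sqrt{\log n/\log\log n})$. Yaw [30] recently obtained $O((\log n/\log\log n)^{1/3})$. Independent unit jobs with a common window and many resources give vector scheduling, for which Sandeep [27] proved $(\log q)^{1-\varepsilon}$ hardness. Disjoint chains of jobs can be handled by independent random delays, as in Leighton, Maggs, and Rao [21] and Shmoys, Stein, and Wein [29]. Our theorem does not improve the ratios in these special cases. It applies to every system of lags.

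### 1.2 Slack metrics and Lipschitz delays

Random delays are the natural way to lower a peak. When the lags form an arbitrary graph, however, jobs cannot be delayed independently.

Take a fractional schedule $p$ that satisfies the lags. Give each arc a length equal to its slack under $p$, and ignore its direction. Delays that are 1-Lipschitz in the resulting metric preserve all the lags. The directions of the arcs therefore matter only in the choice of $p$.

This metric need not be spreading in the usual sense. A long chain of jobs with no slack has diameter zero, even in an optimal schedule. The right condition involves both the metric and time: the jobs in a ball of radius $r$ should do only $O(r)$ work in any time interval of length $r$. The condition is not convex in $p$. We show that when it fails, a linear inequality separates $p$ from all schedules of load at most 1.

We then add a sum of random delays, one for each distance scale. At scale $r$, jobs much farther apart than $r$ move independently. Jobs that are close together may move as a group, but the spreading condition and the delays at smaller scales limit the contribution of such a group to the expected load. A moment calculation combines these two facts over all scales.

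### 1.3 Overview

Section 2 defines the problems, and Section 3 shows how to compute the spreading metric. Section 4 gives the approximation algorithm and its consequences. Section 5 proves the hardness result. Logarithms are to base 2.

## 2 The Problems

### 2.1 Minimum Peak Load

An instance consists of a directed graph $G(V,E)$ on $n\ge2$ jobs, with the following data:

- an integer processing time $t_v\ge1$ and rational demands $a_1(v),\dots,a_q(v)\ge0$ for each job $v$;
- an integer lag $\ell(e)$, of either sign, and a rational weight $w(e)\ge0$ for each arc $e$.

Let $T=\sum_v t_v$. For $p\in\mathbf R^V$, the *slack* of the arc $e=(u,v)$ is
$$s_p(e)=p(v)-p(u)-\ell(e).$$
We call $p$ a *fractional schedule* if all slacks are nonnegative, and a *schedule* if it is also integral. We assume that a schedule exists, which can be checked by a longest path computation.

Job $v$ runs during $[p(v),p(v)+t_v)$. The *load* of $p$ is the maximum, over resources $i$ and times $\tau$, of the sum of $a_i(v)$ over the jobs running at time $\tau$. The *minimum peak load problem* asks for a schedule of minimum load.

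The *cost* of $p$ is $\sum_e w(e)s_p(e)$. If $\ell(u,v)=t_u$, the slack of $(u,v)$ is the time for which the output of $u$ waits for $v$. So for precedence arcs, the cost is the storage-time product.

### 2.2 Machine Minimization

Suppose $q=1$ and each job has demand 1. The load of a schedule is then the number of identical machines needed to run it. A precedence constraint is an arc $(u,v)$ of lag $t_u$. An upper bound $p(v)-p(u)\le b$ is an arc $(v,u)$ of lag $-b$. Release times and deadlines are lags relative to one extra job, of demand zero, that marks the origin of time.

### 2.3 Directed Bandwidth

Given a directed acyclic graph $G(V,E)$, the *directed bandwidth problem* asks for a topological ordering $\sigma:V\to\{1,\dots,n\}$ that minimizes $\max_{(u,v)\in E}(\sigma(v)-\sigma(u))$.

## 3 Spreading Metric

Fix a budget $C$. Call a schedule *feasible* if its load is at most 1 and its cost is at most $C$. We assume that all demands are at most 1, since otherwise no schedule is feasible.

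The *work* of job $u$ on resource $i$ in a time interval $I$, under $p$, is
$$a_i(u)\,\bigl|I\cap[p(u),p(u)+t_u)\bigr|.$$
Write $I^{+d}$ for $I$ extended by $d$ at both ends. We will often use the following fact: if a job is moved by at most $d$, its work in $I$ before the move is at most its work in $I^{+d}$ after the move.

In this section a path may traverse arcs in either direction. For a path $P$ from $v$ to $u$, let $s_p(P)$ be the sum of the slacks of its arcs. Let $\ell(P)$ be the sum of the lags of its forward arcs minus the sum of the lags of its backward arcs. Every fractional schedule satisfies
$$|p(u)-p(v)-\ell(P)|\le s_p(P). \tag{1}$$

Given a fractional schedule $p$, let $\mathsf{dist}(u,v)$ be the minimum of $s_p(P)$ over paths joining $u$ and $v$. Distances may be zero or infinite. Let $B(v,r)=\{u:\mathsf{dist}(u,v)\le r\}$.

**Definition 3.1** *A fractional schedule $p$ is* spread *if the following holds for every resource $i$, job $v$, radius $r\in\{1,2,4,\dots\}$, and time interval $I$ of length $r$. Under $p$, the jobs of $B(v,r)$ do at most $22r$ work on resource $i$ in $I$.*

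For $r>T$ the condition is automatic, because the total work on any resource is at most $T$.

We look for a spread schedule using a linear program. Consider a resource $i$, a job $v$, a power of two $r\le T$, a set $U\subseteq V$ with a simple path $P_u$ from $v$ to each $u\in U$, and an interval $I$ of length $3r$ with integer endpoints. Put
$$m_u=a_i(u)\,\bigl|I\cap[\ell(P_u),\ell(P_u)+t_u)\bigr|,\qquad W=\sum_{u\in U}m_u .$$
Thus $m_u$ is the work that $u$ would do in $I$ if $v$ started at time 0 and $P_u$ had no slack. Call this collection of data an *overload* if $W>22r$. The constraints on $p\in\mathbf R^V$ are
$$s_p(e)\ge0\quad\text{for all }e\in E, \tag{2}$$
$$\sum_{e\in E} w(e)s_p(e)\le C, \tag{3}$$
$$\sum_{u\in U}m_u\,s_p(P_u)\ge 2rW\quad\text{for every overload.} \tag{4}$$
There are finitely many constraints, and each has polynomial encoding length.

**Lemma 3.2** *In polynomial time one can either find a spread fractional schedule of cost at most $C$, or conclude correctly that no feasible schedule exists.*

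**Proof:** We first show that a feasible schedule $f$ satisfies (4). By (1), each $u\in U$ with $s_f(P_u)\le4r$ does at least $m_u$ work in $(I+f(v))^{+4r}$. This interval has length $11r$, so the values $m_u$ of these jobs sum to at most $11r<W/2$. The other jobs contribute at least $4r\cdot W/2$ to the left side of (4).

Next we give a test for a point $p$. First check (2) and (3). Then, for each $i$, $v$ and power of two $r\le T$, take $U=B(v,r)$ with shortest paths $P_u$, and maximize $W$ over all real intervals $I$ of length $3r$. As a function of the left endpoint of $I$, the quantity $W$ is continuous and piecewise linear. It has bounded support and at most $4n$ breakpoints, all integers. So we can find a maximizing interval with integer endpoints.

If the maximum exceeds $22r$, we have an overload. Its constraint is violated, since $s_p(P_u)\le r$ for all $u\in U$.

If no maximum exceeds $22r$, then $p$ is spread. Indeed, let $I'$ have length $r$. By (1), the work of $u\in B(v,r)$ in $I'$ is at most the value $m_u$ given by the interval $(I'-p(v))^{+r}$, which has length $3r$.

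Given a separation oracle for a polyhedron whose inequalities have polynomial encoding length, the ellipsoid method finds a point of the polyhedron or proves it empty in polynomial time [13, Theorem 6.4.1]. Run it on (2–4) with our test as the oracle, and stop as soon as a query point passes the test. (This use of the method follows [4].) Until we stop, all answers are valid answers of a separation oracle. Every point of the polyhedron passes the test. Hence we either obtain a point that passes the test or learn that the polyhedron is empty. ■

## 4 The Algorithm

Let $p$ be a spread fractional schedule. All distances in this section are those defined by the slacks of $p$. We construct delays at one scale, combine the scales, and then round the start times to integers.

### 4.1 Delays at one scale

The construction uses familiar tools from metric embeddings. These are geometric random radii [2], random multiples of the distance to a cluster boundary [25], and parameters adapted to the local growth of balls [19]. The order in which we choose centers follows Abraham, Bartal, and Neiman [1]. We give a full proof because we also need independence between distant jobs.

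Fix a power of two $r\ge1$, and let
$$\beta_r(v)=1+\left\lceil\log\frac{|B(v,9r)|}{|B(v,r/2)|}\right\rceil .$$
Scan the jobs in nondecreasing order of $\beta_r$. Make a job a *center* if its distance from every earlier center exceeds $r$. Write $y<z$ if center $y$ was chosen before center $z$.

For each center $z$, independently draw two variables. The first, $\xi_z$, is uniform on the integers $\{-r,\dots,r\}$. The second, $G_z$, is a nonnegative integer with $\Pr[G_z\ge j]=(15/16)^j$. Set
$$\delta_z=\frac{r}{48\beta_r(z)},\qquad R_z=2r+\delta_z\min\{G_z,\,48\beta_r(z)\},$$
so that $2r\le R_z\le3r$. Let $g_z(v)$ be $(R_z-\mathsf{dist}(v,z))/\delta_z$, truncated to the range $[-1,1]$. Define
$$h_z(v)=\max\Bigl\{0,\ \min\bigl(\{g_z(v)\}\cup\{-g_y(v):y<z\}\bigr)\Bigr\},\qquad \psi(v)=\sum_z\xi_z\,h_z(v).$$

**Lemma 4.1** *The random function $\psi$ has the following properties.*

*(a) Always $|\psi(v)|\le r$. The functions $\psi$ and $-\psi$ have the same distribution.*

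*(b) Always $|\psi(u)-\psi(v)|\le96\,\beta_r(v)\,\mathsf{dist}(u,v)$.*

*(c) If $v$ is at distance more than $8r$ from every job of a set $U$, then $\psi(v)$ is independent of $(\psi(u))_{u\in U}$.*

*(d) For each $v$ there is an event of probability at least $3/4$, conditioned on which $\psi(v)$ is uniform on $\{-r,\dots,r\}$.*

**Proof:** (a) If $h_z(v)>0$, then $g_z(v)>0$, so $h_{z'}(v)=0$ for all $z'>z$. Thus at most one term of $\psi(v)$ is nonzero, and $0\le h_z\le1$. Symmetry follows from the symmetry of the $\xi_z$.

(b) If $\mathsf{dist}(u,v)>r/2$, the claim follows from (a). Suppose otherwise. By the scanning order, there is a center $z^*$ within distance $r$ of $v$ such that $\beta_r(y)\le\beta_r(v)$ for all $y\le z^*$. Both $u$ and $v$ lie within $3r/2$ of $z^*$, so $g_{z^*}(u)=g_{z^*}(v)=1$. Hence $h_z(u)=h_z(v)=0$ for $z>z^*$. For $z\le z^*$,
$$|h_z(u)-h_z(v)|\le\max_{y\le z}\frac{\mathsf{dist}(u,v)}{\delta_y}\le\frac{48\,\beta_r(v)}{r}\,\mathsf{dist}(u,v).$$
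At most two centers contribute to $\psi(u)-\psi(v)$, and $|\xi_z|\le r$.

(c) A center $z$ farther than $4r$ from $v$ always has $g_z(v)=-1$. So $\psi(v)$ depends only on the variables of the centers in $B(v,4r)$.

(d) Say that $z$ *touches* $v$ if $g_z(v)>-1$, and *cuts* $v$ if $-1<g_z(v)<1$. Some center always touches $v$. The event we use is that the first center $z$ to touch $v$ does not cut it. This event depends only on the radii, and on it $\psi(v)=\xi_z$.

Fix a center $z\in B(v,4r)$. Let $j\ge0$ be the least integer with $2r+j\delta_z>\mathsf{dist}(v,z)-\delta_z$. If $j>48\beta_r(z)$, then $z$ never touches $v$. Otherwise $z$ touches $v$ exactly when $G_z\ge j$, and it cuts $v$ only if $G_z\in\{j,j+1\}$ or $G_z\ge48\beta_r(z)$. In either case,
$$\Pr[z\text{ cuts }v]\le\tfrac18\Pr[z\text{ touches }v]+8^{-\beta_r(z)} .$$
Multiply by the probability that no earlier center touches $v$, and sum over $z$. The first terms sum to $1/8$. For the second terms, the balls $B(z,r/2)$ are disjoint, and $B(z,r/2)\subseteq B(v,5r)\subseteq B(z,9r)$. Therefore
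$$\sum_z8^{-\beta_r(z)}\le\frac18\sum_z\frac{|B(z,r/2)|}{|B(z,9r)|}\le\frac18\sum_z\frac{|B(z,r/2)|}{|B(v,5r)|}\le\frac18 .$$
So the event fails with probability at most $1/4$. ■

### 4.2 Combining the scales

Let $J=\lceil\log T\rceil$ and $L=1000J$. Draw independent functions $\psi_0,\dots,\psi_J$, where $\psi_k$ is constructed at scale $2^k$. For $0\le k\le J+1$, put
$$F_k=p+\frac1L\sum_{j\ge k}\psi_j,\qquad S_k=\frac1L\sum_{j<k}\psi_j .$$
The delayed schedule is $F=F_0$. Note that $F=F_k+S_k$ for every $k$.

The growth ratios telescope:
$$\sum_{k=0}^J\beta_{2^k}(v)\le2(J+1)+\sum_{k=0}^J\log\frac{|B(v,2^{k+4})|}{|B(v,2^{k-1})|}\le2(J+1)+5\log n\le9J .$$
Since $96\cdot9J\le L$, Lemma 4.1(b) gives, for every $k$ and every outcome,
$$|(F_k-p)(u)-(F_k-p)(v)|\le\mathsf{dist}(u,v). \tag{5}$$
For an arc $e=(u,v)$ we have $\mathsf{dist}(u,v)\le s_p(e)$. Hence $F$ is always a fractional schedule.

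It remains to bound its load. Fix a resource $i$ and an integer $x$. Let $Y_0(v)$ be the work of $v$ on resource $i$ in $[x,x+1)$ under $F$. Define
$$Y_k(v)=\mathbf E[\,Y_0(v)\mid\psi_k,\dots,\psi_J\,],\qquad Z_k=\sum_vY_k(v).$$
Thus $Z_0$ is the total work in $[x,x+1)$, and $Z_{J+1}$ is its expectation. Let $\theta=1408L$.

**Lemma 4.2** *We have $Z_{J+1}\le\theta$. Moreover, for every $0\le k\le J$, every job $v$ and every outcome,*
$$\sum_{u\in B(v,\,8\cdot2^k)}Y_k(u)\le\theta .$$

**Proof:** Fix a job $u$. Let $\pi_k$ be the supremum of $\Pr[S_k(u)\in I]$ over half-open intervals $I$ of length 1. Such an interval contains at most $L$ points of any translate of $\frac1L\mathbf Z$. Recall that $S_{k+1}(u)=S_k(u)+\psi_k(u)/L$, and that $S_k$ is independent of all choices made at scale $2^k$. On the event of Lemma 4.1(d), condition on $S_k(u)$. Off this event, condition on $\psi_k(u)$. This gives
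$$\pi_{k+1}\le\frac{L}{2^{k+1}}+\frac{\pi_k}4 .$$
Since $\pi_0=1$, induction shows that $\pi_k\le2L/2^k$.

Now let $r=2^k$. We have
$$Y_k(u)=a_i(u)\int_{F_k(u)}^{F_k(u)+t_u}\Pr\bigl[\tau+S_k(u)\in[x,x+1)\bigr]\,d\tau .$$
The integrand is at most $2L/r$. Since $|S_k(u)|\le r$, it vanishes outside $I=[x-r,x+1+r)$. So $Y_k(u)$ is at most $2L/r$ times the work of $u$ in $I$ under $F_k$. For $k=J+1$ this gives $Z_{J+1}\le 2LT/2^{J+1}\le L$.

For $k\le J$, let $\Delta=F_k(v)-p(v)$. By (5), each $u\in B(v,8r)$ satisfies $|F_k(u)-p(u)-\Delta|\le8r$. Its work in $I$ under $F_k$ is therefore at most its work in $(I-\Delta)^{+8r}$ under $p$. This interval has length at most $19r$. By Definition 3.1 with radius $32r$, the total such work is at most $704r$. Multiplying by $2L/r$ proves the lemma. ■

The next proof bounds moments by separating nearby jobs from distant ones, as in upper tail estimates for subgraph counts [17]. It then carries an exponential moment from one scale to the next, as in analyses of randomized rounding on trees [14].

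**Lemma 4.3** *For every $y>0$, $\ \Pr[Z_0>(J+2)\,\theta\,y]\le e^{1-y}$.*

**Proof:** Fix $0\le k\le J$, and write $\mathbf E'$ for expectation conditioned on $\psi_{k+1},\dots,\psi_J$. Under this conditioning, $Y_k(v)$ is a nonnegative function of $\psi_k(v)$ alone, with mean $Y_{k+1}(v)$.

Fix jobs $v_1,\dots,v_j$, not necessarily distinct, and let $\Pi=Y_k(v_1)\cdots Y_k(v_j)$. By Lemma 4.2, the jobs within distance $8\cdot2^k$ of one of them always contribute at most $j\theta$ to $Z_k$. For every other job $u$, Lemma 4.1(c) shows that $Y_k(u)$ is independent of $\Pi$. Hence
$$\mathbf E'[\Pi\,Z_k]\le(Z_{k+1}+j\theta)\,\mathbf E'[\Pi].$$
Summing over $v_1,\dots,v_j$ gives $\mathbf E'[Z_k^{j+1}]\le(Z_{k+1}+j\theta)\,\mathbf E'[Z_k^j]$. Therefore, for $b>1$,
$$\begin{aligned}
\mathbf E'\exp\Bigl(\frac{Z_k}{b\theta}\Bigr)
&\le\sum_{m\ge0}\frac1{m!\,b^m}\prod_{j=0}^{m-1}\Bigl(\frac{Z_{k+1}}\theta+j\Bigr)\\
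&=\Bigl(1-\frac1b\Bigr)^{-Z_{k+1}/\theta}\\
&\le\exp\Bigl(\frac{Z_{k+1}}{(b-1)\theta}\Bigr).
\end{aligned}$$
The equality is the binomial series. The last step uses $\ln\frac b{b-1}\le\frac1{b-1}$.

Apply this bound for $k=0,\dots,J$, with $b=J+2-k$. We obtain
$$\mathbf E\exp\Bigl(\frac{Z_0}{(J+2)\theta}\Bigr)\le\exp\Bigl(\frac{Z_{J+1}}\theta\Bigr)\le e .$$
Markov's inequality completes the proof. ■

### 4.3 Rounding the start times

**Theorem 4.4** *There is a randomized algorithm with the following guarantee. Given an instance as in Section 2.1 and a budget $C$, it runs in expected polynomial time and either*

*(i) reports correctly that no schedule has load at most 1 and cost at most $C$, or*

*(ii) returns a schedule of cost at most $C$ and load $O(\log^2T\,\log(qT))$.*

**Proof:** By Lemma 3.2, we may assume that we have a spread fractional schedule $p$ of cost at most $C$. Construct $F$ as above, and let $F'=2p-F$. By (5), $F'$ is also a fractional schedule. By Lemma 4.1(a), it has the same distribution as $F$.

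Always $|F(v)-p(v)|\le2^{J+1}/L\le T$. So there is a fixed set of at most $4T^2$ intervals $[x,x+1)$, with $x$ an integer, in which jobs can run. Put
$$A=(J+2)\,\theta\,\bigl(1+\ln(16qT^2)\bigr)=O(\log^2T\,\log(qT)).$$
By Lemma 4.3 and a union bound, with probability at least $1/2$ both $F$ and $F'$ do at most $A$ work on every resource in every such interval. Their average cost is the cost of $p$. So one of them, say $F$, has cost at most $C$.

For $\tau\in[0,1)$, let $f_\tau(v)=\lfloor F(v)+\tau\rfloor$. Since the lags are integers, each $f_\tau$ is a schedule. If $\tau$ is uniform, then $\mathbf E f_\tau=F$, so some $f_\tau$ has cost at most $C$. There are at most $n+1$ distinct vectors $f_\tau$, and we take the cheapest.

This rounding moves each job by less than 1. A job $v$ running during $[x,x+1)$ under $f_\tau$ thus does at least $a_i(v)$ work in $[x-1,x+2)$ under $F$. Hence the load of $f_\tau$ is at most $3A$. We compute the load, and repeat the random choices if it exceeds $3A$. All numbers used are rationals of polynomial length. ■

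**Corollary 4.5** *Minimum peak load has a randomized $O(\log^2T\,\log(qT))$ approximation algorithm with expected polynomial running time. For machine minimization with arbitrary time lags, the ratio is $O(\log^3T)$.*

**Proof:** Let $a>0$ be the largest demand. The optimum lies between $a$ and $na$. For $D=a,2a,4a,\dots$, divide the demands by $D$ and apply Theorem 4.4 with zero weights and $C=0$. The first $D$ for which a schedule is returned is at most twice the optimum. ■

**Corollary 4.6** *Directed bandwidth has a randomized $O(\log^3n)$ approximation algorithm with expected polynomial running time.*

**Proof:** Make each node a unit job with unit demand on a single resource. For $b=1,2,\dots,n-1$, impose $1\le f(v)-f(u)\le b$ on every arc $(u,v)$. If these lags are consistent, apply Theorem 4.4 with zero weights and $C=0$. When $b$ equals the directed bandwidth, an optimal ordering is a schedule of load 1. So the first $b$ for which we obtain a schedule $f$ is at most the directed bandwidth.

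Sort the nodes by $f$. This ordering is topological. The nodes between the ends of an arc have at most $b+1$ distinct start times, and $O(\log^3n)$ nodes share each start time. ■

## 5 Hardness of Approximation

In this section we show that a nearly quadratic power of the logarithm is necessary, even for unit jobs with unit demands on one resource. We use the following theorem of Petrank [24]. For some constant $0<\gamma\le1$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a $\gamma$ fraction of the edges monochromatic. Call graphs of the second kind *far*.

The reduction is recursive, in the spirit of the $\log^{2-\varepsilon}$ hardness of group Steiner tree due to Halperin and Krauthgamer [15]. A proper coloring lets the pieces at each level tile the time axis. For a far graph, wherever $\lambda$ pieces overlap, $\lambda+\Omega(\sqrt\lambda)$ pieces of the next level overlap. After $K$ levels the load is $\Omega(K^2)$.

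### 5.1 The Reduction

Let $H$ be a graph with $m$ vertices and edges in total. Choose a depth $K\ge1$, and put $M=(Km)^8$ and $N_j=(3M)^j$.

We build a tree of *objects*. An object of height $j$ has an integer variable $o$, its *origin*, and its *span* is $[o,o+N_j)$. An object of height 0 is a unit job with unit demand that starts at its origin.

Consider an object of height $j\ge1$, and write $d=N_{j-1}$. For each vertex and each edge $x$ of $H$, the object has its own integer *shift* variable $y_x\in[0,2d]$. Its span is divided into $M$ consecutive *blocks* of length $3d$. Each block holds three *children*, which are objects of height $j-1$. Every block in the construction receives an independent random label:

- With probability $1/2$ the block is *rigid*. The origins of its children are at offsets $0,d,2d$ from the start of the block.
- Otherwise its label is a uniformly random edge $e=uv$ of $H$. The offsets are $y_u,y_v,y_e$.

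In both cases the spans of the children lie within the block. The instance consists of one object of height $K$, so it has $n=N_K$ jobs.

All constraints are time lags between the variables $o$ and $o+y_x$, and their graph is strongly connected. We eliminate the variables that are not start times of jobs. To do so, give each ordered pair of jobs $(u,v)$ the lag $\ell^*(u,v)$, the largest total lag of a directed path from $u$ to $v$. A schedule $f$ for these lags extends to every eliminated variable $z$ by $f(z)=\max_u(f(u)+\ell^*(u,z))$. We may therefore continue to speak of origins and shifts. By translation, the root has origin 0.

If $H$ is 3-colorable, use colors $0,1,2$, and give each edge the color missing from its ends. In every object, let $y_x$ be $d$ times the color of $x$. The children then tile every block, so the load is 1.

Put $c=\gamma/576$ and $\eta=c/(20K^3)$. Say that a set of objects of height $j$ *overlaps* if their spans share an interval of length at least $\eta N_j$.

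**Lemma 5.1** *Suppose $H$ is far and $m$ is larger than a suitable constant. With probability at least $9/10$ over the labels, every schedule has load at least $(cK/3)^2$.*

**Proof:** A *configuration* consists of a height $j\ge1$ and $\lambda$ distinct objects of that height, where $1\le\lambda\le K^2$. It also specifies an integer origin in $[0,n]$ and values of the shifts for each of these objects, such that the objects overlap. A configuration and the labels determine the spans of the children. Say that the configuration *grows* if some $\lambda+c\sqrt\lambda$ or more of these children overlap. We show that all configurations grow, with probability at least $9/10$.

Fix a configuration, let $d=N_{j-1}$, and fix a half-open *window* of length $3d$ inside the common part of the spans. Choose a time $\tau$ uniformly in the window, independently of the labels. For each object $a$ of the configuration, let $X_a\in\{0,1,2,3\}$ be the number of its children whose spans contain $\tau$. Let $X=\sum_aX_a$.

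The offset of $\tau$ within its block of $a$ is uniform, and the labels of the blocks are identically distributed. For each label, the three children have total length $3d$. Hence $\mathbf EX_a=1$ and $\mathbf EX=\lambda$.

Split $[0,2d]$ into three intervals of length $2d/3$. The shifts of $a$ then define a 3-coloring of $H$. If $uv$ is monochromatic, the children at offsets $y_u$ and $y_v$ share an interval of length at least $d/3$, which is one ninth of a block. Since $H$ is far, $\Pr[X_a\ge2]\ge\gamma/18$.

Define $X_a'$ and $X'$ using the same $\tau$ and an independent copy of the labels. In this copy the block containing $\tau$ is rigid with probability $1/2$, and then $X'_a=1$. So the number $D$ of objects with $X_a\ne X_a'$ satisfies $\mathbf ED\ge\gamma\lambda/36$.

Given $\tau$, the differences $X_a-X'_a$ are independent symmetric integers. Khintchine's inequality implies that $\mathbf E|\sum\epsilon_ab_a|\ge\frac12(\sum b_a^2)^{1/2}$ for independent uniform signs $\epsilon_a$. Conditioning on $\tau$ and on the absolute values of the differences, and using $D\le\lambda$, we get
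$$2\,\mathbf E|X-\lambda|\ \ge\ \mathbf E|X-X'|\ \ge\ \tfrac12\mathbf E\sqrt D\ \ge\ \frac{\mathbf ED}{2\sqrt\lambda}\ \ge\ \frac{\gamma\sqrt\lambda}{72}.$$
Since $\mathbf EX=\lambda$, it follows that $\mathbf E\max\{X-\lambda,0\}\ge\gamma\sqrt\lambda/288=2c\sqrt\lambda$. Also $X-\lambda\le2\lambda$. Therefore
$$\Pr[X\ge\lambda+c\sqrt\lambda\,]\ge\frac{c}{2\sqrt\lambda}\ge\frac c{2K}.$$

Consequently, with probability at least $c/(4K)$ over the labels, $X\ge\lambda+c\sqrt\lambda$ holds on at least a $c/(4K)$ fraction of the window. The window meets at most two blocks of each object. The endpoints of the children's spans thus divide it into at most $12\lambda+1\le13K^2$ intervals, and on each of them the set of covering children is constant. One of the intervals with $X\ge\lambda+c\sqrt\lambda$ then has length at least $3dc/(52K^3)\ge\eta d$, so the configuration grows.

The common part of the spans has length at least $3\eta Md$. It contains $\lfloor\eta M/2\rfloor$ windows separated by gaps of length $3d$. No block meets two of them, so they give independent trials. The configuration fails to grow with probability at most
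$$\exp\Bigl(-\frac c{4K}\Bigl\lfloor\frac{\eta M}2\Bigr\rfloor\Bigr)=\exp\bigl(-\Omega(K^4m^8)\bigr).$$
The number of configurations is at most
$$K^3(n+1)^{K^2(m+2)}=\exp\bigl(O(K^3m\log M)\bigr)=\exp\bigl(O(K^4m^2)\bigr).$$
For large $m$, a union bound shows that all of them grow with probability at least $9/10$.

Assume this event, and take any schedule. Start with the root, for which $\lambda=1$, and descend one level at a time. From $\lambda$ overlapping objects we obtain $\min\{K^2,\lceil\lambda+c\sqrt\lambda\,\rceil\}$ overlapping children. Each step increases $\sqrt\lambda$ by at least $c/3$, unless it ends at $\lambda=K^2$. After $K$ steps, at least $(cK/3)^2$ jobs run at the same time. ■

**Theorem 5.2** *Fix $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$, no randomized polynomial time algorithm approximates minimum peak load within $\log^{2-\varepsilon}n$. This holds for unit jobs with unit demands on one resource, and under the promise that the optimum is 1.*

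**Proof:** We may assume $\varepsilon<1$. Let $b=\lceil2/\varepsilon\rceil$ and $K=\lceil\log m\rceil^b$. Then $\log n=O(\log^{b+1}m)$, so the reduction takes quasi-polynomial time. Since $(b+1)(2-\varepsilon)<2b$, we have $\log^{2-\varepsilon}n=o(K^2)$.

If $H$ is 3-colorable, the optimum is 1, and the assumed algorithm finds a schedule of load $o(K^2)$. If $H$ is far, then by Lemma 5.1 no such schedule exists, with probability at least $9/10$. Running the algorithm and checking its output therefore distinguishes the two cases. ■

## 6 Conclusion

We showed that spreading metrics apply to arbitrary systems of time lags, when the metric is given by the slacks of a fractional schedule. For unit jobs on one resource, the best polynomial time ratio lies between $\log^{2-\varepsilon}n$ and $O(\log^3n)$, under the assumption of Theorem 5.2.

Our analysis loses one logarithm in making the delays Lipschitz, one in passing through the scales, and one in the union bound over time. The construction of Section 5 suggests that the last two losses are inherent. We do not know whether the first can be avoided. The hardness proof uses exact lags, and it does not apply to directed bandwidth.

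It also remains open whether $T$ can be replaced by $n$ in the ratio for arbitrary processing times.
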